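\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ah}{\widehat{\alpha}_n}

\title{Proving the Stein--Laplace characterization of the Pareto law through negative moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
One integration turns the Stein--Laplace identity of Bhati, Ebner and Khandelwal into a formula for negative moments, and the exponential series turns these moments into the distribution function. This gives an elementary proof that the identity characterizes the Pareto type-I law among all positive random variables. No differential equation is solved, and no uniqueness theorem for transforms or moments is invoked. We also give short proofs of the null limit and the consistency of the associated statistic $S_n$. The consistency result holds for every non-Pareto distribution on $[1,\infty)$, without the logarithmic moment condition of the original theorem.
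\end{abstract}

\section{Introduction}

The Pareto type-I law $\mathcal P(\alpha)$ with shape $\alpha>0$ is the basic model for a power tail above a known threshold. With the threshold scaled to one, its density is
\[
f(x;\alpha):=\alpha x^{-\alpha-1},\qquad x\geq1.
\]
Given independent and identically distributed (iid) observations $X_1,\ldots,X_n$ from a law $F$ on $[1,\infty)$, the goodness-of-fit problem is to decide whether
\[
H_0:F\in\{\mathcal P(\alpha):\alpha>0\}
\]
holds. Tests of this hypothesis are surveyed by \citet{ndwandwe2023}.

Several recent procedures rest on identities of the type introduced by \citet{stein1972}. \citet{betsch2021} put such identities into fixed-point form, and \citet{bhati2026a} took Laplace transforms of the Pareto fixed-point equation, assuming a differentiable density. \citet{bhati2026b} then proved that, with no regularity assumption, $\mathcal P(\alpha)$ is the only law on $(0,\infty)$ that satisfies the Pareto Stein identity for the test functions $x\mapsto e^{-tx}$, $t>0$. This Stein--Laplace characterization is their Theorem~1 and the basis of their tests. Their proof, the only earlier one known to us, derives a differential equation for the Laplace transform, solves it, and appeals to the uniqueness theorem for Laplace transforms.

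Here we prove the same theorem without determining the Laplace transform. The key observation is that integration against a power of $t$ sends both random terms of the identity to multiples of the \emph{same} negative moment, which can therefore be read off. The resulting equation is the one on which \citet{meintanis2009} based his Mellin-transform test. Proving Stein characterizations through moments is an established idea; see \citet[Proposition~3.2]{gaunt2020}, who use a recurrence and assume that the target is determined by its moments. We need neither a recurrence nor this assumption. The law is recovered directly by a classical device, the discontinuous factor of \citet{phragmen1904}; see also \citet[Section~VI.5]{yosida1980}.

Section~\ref{sec:char} contains the complete proof of the characterization and recalls the test statistics. Section~\ref{sec:asy} proves the two principal statistical results built on it, namely the null limit and the consistency of $S_n$ \citep[Theorems~4 and~5]{bhati2026b}. Section~\ref{sec:conclusion} concludes.

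\section{The characterization and the test statistics}\label{sec:char}
\subsection{An elementary proof of the characterization}

In the following statement, no density or moment is assumed to exist, and $X$ is not assumed to be at least one.

\begin{thm}\label{thm:char}
Fix $\alpha>0$. A random variable $X>0$ has the law $\mathcal P(\alpha)$ if and only if
\begin{equation}\label{eq:char}
\E\left[\left(t+\frac{\alpha+1}{X}\right)e^{-tX}\right]=\alpha e^{-t}
\end{equation}
for all $t>0$. It suffices that \eqref{eq:char} hold for almost all $t>0$.
\end{thm}

\begin{proof}
The law $\mathcal P(\alpha)$ satisfies \eqref{eq:char}, as we see by integrating
\begin{equation}\label{eq:primitive}
\left(t+\frac{\alpha+1}{x}\right)e^{-tx}f(x;\alpha)
=-\frac{\partial}{\partial x}\bigl\{e^{-tx}f(x;\alpha)\bigr\}
\end{equation}
over $x\geq1$. We show that there is no second solution.

Suppose that $X$ satisfies \eqref{eq:char} for almost all $t$. For an integer $m\geq2$, multiply by $t^{m-2}/(m-2)!$ and integrate over $t>0$. All terms are nonnegative and $\int_0^\infty t^re^{-tx}\dd t=r!\,x^{-r-1}$, so
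\begin{equation}\label{eq:moments}
(m-1)\E[X^{-m}]+(\alpha+1)\E[X^{-m}]=\alpha,
\quad\text{that is,}\quad
\E[X^{-m}]=\frac{\alpha}{\alpha+m}.
\end{equation}
The last formula is also true for $m=0$. For $x>0$ and integers $k\geq2$, the exponential series now gives
\begin{equation}\label{eq:series}
\E\left[e^{-(x/X)^k}\right]=\sum_{j=0}^\infty\frac{(-x^k)^j}{j!}\,\frac{\alpha}{\alpha+jk},
\end{equation}
where Fubini's theorem applies because the expected absolute values of the terms sum to at most $\exp(x^k)$. As $k\to\infty$, the variable $e^{-(x/X)^k}\in[0,1]$ tends to $1$ on $\{X>x\}$ and to $0$ on $\{X<x\}$. Hence the left side of \eqref{eq:series} tends to $\Prob[X>x]$ unless $x$ is an atom of $X$. The right side is the same for every solution. Thus the distribution functions of any two solutions agree outside a countable set, and by right-continuity they agree everywhere.
\end{proof}

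\begin{rmk}
The verification \eqref{eq:primitive} is that of \citet{bhati2026b}; the simplification lies in the converse. They first write \eqref{eq:char} as an integral equation for $\varphi(t):=\E[e^{-tX}]$. They then show that $\varphi$ is differentiable, obtain $t\varphi'(t)-\alpha\varphi(t)=-\alpha e^{-t}$, and solve this equation using an integrating factor and a condition at infinity. Finally, they recognize the solution as the Pareto transform. The single integration \eqref{eq:moments} replaces all of these steps. The passage from the transform to the law, which they quote from the literature, is replaced by \eqref{eq:series} and carried out in full. Beyond calculus, the proof above uses only the Fubini--Tonelli theorem and bounded convergence.
\end{rmk}

\subsection{The empirical discrepancy}

For $a\geq0$, $x\geq1$ and $t>0$, put
\[
B_a(x,t):=\left(t+\frac{a+1}{x}\right)e^{-tx},\qquad
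d_a(x,t):=ae^{-t}-B_a(x,t).
\]
The function $d_a$ is affine in $a$, with slope $c(x,t):=e^{-t}-e^{-tx}/x$, and
\begin{equation}\label{eq:bounds}
|d_a(x,t)|\leq(t+a+1)e^{-t},\qquad 0\leq c(x,t)\leq e^{-t}.
\end{equation}
Write $P_ng:=n^{-1}\sum_{j=1}^ng(X_j,\cdot)$ for a sample mean. The maximum likelihood estimator of the shape is $\ah:=n/\sum_{j=1}^n\log X_j$, with the value $1$ if the denominator vanishes. In terms of the discrepancy $D_n:=P_nd_{\ah}$, the statistics of \citet{bhati2026b} are
\[
T_n:=\int_0^\infty D_n(t)\dd t,\qquad S_n:=\int_0^\infty D_n(t)^2\dd t.
\]
For every $a\geq0$ we have the exact decomposition
\begin{equation}\label{eq:affine}
D_n=P_nd_a+(\ah-a)P_nc.
\end{equation}

\begin{rmk}
Applied to the sample, the integration leading to \eqref{eq:moments} gives
\[
\int_0^\infty\frac{t^{m-2}}{(m-2)!}\,D_n(t)\dd t
=\ah-(\ah+m)\frac1n\sum_{j=1}^nX_j^{-m},\qquad m\geq2.
\]
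Up to sign, this is the discrepancy of \citet{meintanis2009} at the argument $m$. The statistic $T_n$ is the case $m=2$. It checks only the first of the equations \eqref{eq:moments}, which explains why it can miss alternatives.
\end{rmk}

\section{Asymptotics}\label{sec:asy}

Let $\HH:=L^2((0,\infty),\mathrm dt)$, with norm $\|\cdot\|$, so that $S_n=\|D_n\|^2$. Let $X,X_1,X_2,\ldots$ be iid from any law on $[1,\infty)$. For $g=c$, and for $g=d_a$ with fixed $a$,
\begin{equation}\label{eq:lln}
\bigl\|P_ng-\E[g(X,\cdot)]\bigr\|\xrightarrow{\mathrm{a.s.}}0.
\end{equation}
Indeed, the ordinary strong law applies at each $t$. By Fubini's theorem, with probability one the convergence holds for almost all $t$, and \eqref{eq:bounds} permits dominated convergence.

\subsection{Null limit of \texorpdfstring{$S_n$}{Sn}}

Suppose that $X\sim\mathcal P(\alpha)$. With $\Gamma(b,t):=\int_t^\infty u^{b-1}e^{-u}\dd u$, the substitution $u=tx$ gives
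\[
M_j(t):=\E[X^{-j}e^{-tX}]=\alpha t^{\alpha+j}\Gamma(-\alpha-j,t),\qquad j=0,1,2.
\]
Set $C(t):=\E[c(X,t)]=e^{-t}-M_1(t)$.

Like \citet{bhati2026b}, we reduce the problem to the central limit theorem in $\HH$ \citep[Chapter~17]{henze2024}. It states that if $H_1,H_2,\ldots$ are iid centered random elements of $\HH$ with $\E\|H_1\|^2<\infty$, then $n^{-1/2}\sum_{j=1}^nH_j$ converges in distribution to a centered Gaussian element with the covariance of $H_1$. In the reduction, an exact identity takes the place of their asymptotic expansion of $\ah$. The kernel is obtained from \eqref{eq:primitive}, without differentiation in the parameter.

\begin{thm}\label{thm:null}
If the observations follow $\mathcal P(\alpha)$, then $nS_n\xrightarrow{\mathcal D}\|Z\|^2$, where $Z$ is a centered Gaussian element of $\HH$ whose covariance kernel is
\begin{align*}
K_\alpha(s,t)&:=st\,M_0(s+t)+(\alpha+1)(s+t)M_1(s+t)+(\alpha+1)^2M_2(s+t)\\
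&\qquad-\alpha^2e^{-s-t}-\alpha^2C(s)C(t).
\end{align*}
\end{thm}

\begin{proof}
Let $\ell(x):=1-\alpha\log x$. Since $\alpha\log X$ is standard exponential, $\ell(X)$ has mean zero and variance one, and $\ah\to\alpha$ almost surely. The definition of $\ah$ gives $\ah-\alpha=\ah P_n\ell$ almost surely. With $h(x,t):=d_\alpha(x,t)+\alpha\ell(x)C(t)$, equation \eqref{eq:affine} therefore becomes
\[
\sqrt n\,D_n=\sqrt n\,P_nh+(\ah P_nc-\alpha C)\,\sqrt n\,P_n\ell.
\]
The last term tends to zero in probability in $\HH$, by \eqref{eq:lln} and because $\E[(\sqrt n\,P_n\ell)^2]=1$. The element $h(X,\cdot)$ is centered by \eqref{eq:char} and square-integrable by \eqref{eq:bounds}. The central limit theorem, Slutsky's lemma and continuity of the norm give the limit, with kernel $\E[h(X,s)h(X,t)]$.

To evaluate this kernel, multiply \eqref{eq:primitive} by $\log x$ and integrate by parts. The boundary terms vanish, so $\E[B_\alpha(X,t)\log X]=M_1(t)$. It follows that $\E[d_\alpha(X,t)\log X]=C(t)$, and hence $\E[d_\alpha(X,t)\ell(X)]=-\alpha C(t)$. Therefore
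\begin{align*}
\E[h(X,s)h(X,t)]
&=\E[d_\alpha(X,s)d_\alpha(X,t)]-2\alpha^2C(s)C(t)+\alpha^2C(s)C(t)\\
&=\E[B_\alpha(X,s)B_\alpha(X,t)]-\alpha^2e^{-s-t}-\alpha^2C(s)C(t).
\end{align*}
Finally,
\[
B_\alpha(X,s)B_\alpha(X,t)
=\left(st+\frac{(\alpha+1)(s+t)}{X}+\frac{(\alpha+1)^2}{X^2}\right)e^{-(s+t)X},
\]
whose expectation is the sum of the first three terms of $K_\alpha(s,t)$.
\end{proof}

\subsection{Consistency of \texorpdfstring{$S_n$}{Sn}}

Now let $F$ be arbitrary, and write $\mu_L:=\E_F[\log X]\in[0,\infty]$. In the case $0<\mu_L<\infty$ treated by \citet{bhati2026b}, put $\alpha_F:=1/\mu_L$. We cover the other cases by putting $\alpha_F:=0$ if $\mu_L=\infty$, and $\alpha_F:=1$ if $\mu_L=0$. Define
\[
D_F(t):=\E_F[d_{\alpha_F}(X,t)],\qquad S(F):=\|D_F\|^2.
\]

\begin{thm}\label{thm:consistency}
For every law $F$ on $[1,\infty)$, we have $S_n\to S(F)$ almost surely. The limit vanishes exactly when $F$ is a Pareto law, in which case $F=\mathcal P(\alpha_F)$. Under every other $F$, we have $nS_n\to\infty$ almost surely, and $\Prob_F[nS_n>q_n]\to1$ for any critical values $q_n$ that are bounded in probability.
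\end{thm}

\begin{proof}
If $\mu_L>0$, the strong law for nonnegative variables gives $\ah\to\alpha_F$ almost surely. If $\mu_L=0$, then $X=1$ and $\ah=1=\alpha_F$ almost surely. Taking $a=\alpha_F$ in \eqref{eq:affine} and using \eqref{eq:lln}, we obtain $\|D_n-D_F\|\to0$, and so $S_n\to S(F)$, almost surely.

If $\alpha_F>0$, then $S(F)=0$ says that \eqref{eq:char} holds with $\alpha=\alpha_F$ for almost all $t$. By Theorem~\ref{thm:char}, this is equivalent to $F=\mathcal P(\alpha_F)$. If $\alpha_F=0$, then $D_F(t)=-\E_F[B_0(X,t)]<0$ for all $t$, so $S(F)>0$. Since $F=\mathcal P(\alpha)$ implies $\alpha_F=\alpha$, the limit vanishes precisely on the Pareto family. The remaining claims follow from $S_n\to S(F)>0$.
\end{proof}

\begin{rmk}
The condition on $q_n$ holds under every $F$ if $q_n$ is the $(1-\beta)$-quantile, $0<\beta<1$, of the limit law in Theorem~\ref{thm:null} at $\alpha=\ah$. The proof of that theorem and \eqref{eq:bounds} give $K_\alpha(t,t)\leq(t+\alpha+1)^2e^{-2t}$. By Markov's inequality,
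\[
q_n\leq\frac1\beta\int_0^\infty(t+\ah+1)^2e^{-2t}\dd t,
\]
and the right side has a finite almost-sure limit.
\end{rmk}

\section{Conclusion}\label{sec:conclusion}

The Stein--Laplace identity characterizes the Pareto law because it prescribes each negative moment of integer order at least two, and these moments give the distribution function through \eqref{eq:series}. The argument needs the identity only almost everywhere, which is exactly what a vanishing $L^2$ discrepancy provides. Since the discrepancy is affine in the shape parameter, consistency of $S_n$ against all non-Pareto laws on $[1,\infty)$ then follows from the ordinary strong law. The limit theory of $T_n$ and the bootstrap and Nystr\"om calibrations have not been revisited here; for these we refer to \citet{bhati2026b}.

\begin{thebibliography}{99}

\bibitem[Betsch and Ebner(2021)]{betsch2021}
Betsch, S. and Ebner, B. (2021).
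Fixed point characterizations of continuous univariate probability distributions and their applications.
\emph{Annals of the Institute of Statistical Mathematics}, 73:31--59.

\bibitem[Bhati et~al.(2026)]{bhati2026b}
Bhati, D., Ebner, B., and Khandelwal, S. (2026).
Testing the Pareto law through a Stein-Laplace characterization.
arXiv:2611.22932.

\bibitem[Bhati and Khandelwal(2026)]{bhati2026a}
Bhati, D. and Khandelwal, S. (2026).
Laplace transform driven Stein-type goodness-of-fit tests for Pareto distribution.
arXiv:2604.22486.

\bibitem[Gaunt et~al.(2020)]{gaunt2020}
Gaunt, R.~E., Mijoule, G., and Swan, Y. (2020).
Some new Stein operators for product distributions.
\emph{Brazilian Journal of Probability and Statistics}, 34:795--808. arXiv:1901.11460.

\bibitem[Henze(2024)]{henze2024}
Henze, N. (2024).
\emph{Asymptotic Stochastics: An Introduction with a View towards Statistics}.
Springer, Berlin.

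\bibitem[Meintanis(2009)]{meintanis2009}
Meintanis, S.~G. (2009).
A unified approach of testing for discrete and continuous Pareto laws.
\emph{Statistical Papers}, 50:569--580.

\bibitem[Ndwandwe et~al.(2023)]{ndwandwe2023}
Ndwandwe, L., Allison, J.~S., Santana, L., and Visagie, I.~J.~H. (2023).
Testing for the Pareto type I distribution: a comparative study.
\emph{Metron}, 81:215--256.

\bibitem[Phragm\'en(1904)]{phragmen1904}
Phragm\'en, E. (1904).
Sur une extension d'un th\'eor\`eme classique de la th\'eorie des fonctions.
\emph{Acta Mathematica}, 28:351--368.

\bibitem[Stein(1972)]{stein1972}
Stein, C. (1972).
A bound for the error in the normal approximation to the distribution of a sum of dependent random variables.
In \emph{Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability}, volume~2, pages 583--602. University of California Press.

\bibitem[Yosida(1980)]{yosida1980}
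Yosida, K. (1980).
\emph{Functional Analysis}, 6th edition.
Springer, Berlin.

\end{thebibliography}

\end{document}
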